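# The graphs for which triangle-free cutting planes are exact

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine all graphs $G$ for which the copositive cuts built from triangle-free subgraphs suffice to describe the completely positive matrices among the nonnegative matrices supported on $G$. They are the graphs that contain neither $K_5$ nor a *tripod*, that is, a triangle whose vertices are joined by a tree at pairwise distance at least three. For any other graph, no finite set of copositive matrices suffices, even with all diagonal scalings and the semidefinite constraint. For rational matrices whose graph has no $K_5$ and no tripod, complete positivity can be decided exactly in polynomial time, and a violated cut can be found in expected polynomial time. We also prove that the completely positive matrices supported on $G$ form a spectrahedron if and only if $G$ contains neither a gem nor a tripod. For the stable set problem, the triangle-free cuts together are exact when the stability number is two, but can leave a bound of at least $n^{1/12}/13$ when it is three.

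**Keywords** Completely positive matrices · Copositive cuts · Forbidden subgraphs · Spectrahedra · Stable set problem

## 1 Introduction

A large class of nonconvex quadratic and combinatorial problems can be formulated as linear problems over the completely positive cone [7]. Membership in this cone is NP-hard to decide [11], so one usually optimizes over the doubly nonnegative cone and then tries to cut off the solution with a copositive matrix. Such cuts go back to [6] and were developed in [5, 8, 9, 12, 23].

Berman, Dür, Shaked-Monderer and Witzel [2] observed that $X$ is completely positive if and only if the Hadamard product $M\circ X$ is copositive for every copositive $M$. Thus each $M$ supplies a family of cuts $M\circ uu^T$, $u\ge0$. They showed that if $X$ is doubly nonnegative and its graph $F$ is triangle-free, then a single $M$ suffices. It is the *Hoffman–Pereira matrix*

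$$(H_F)_{ij}=\begin{cases}-1&\text{if } ij \text{ is an edge of } F,\\ 1&\text{if } i=j \text{ or } i,j \text{ have distance 2 in } F,\\ 0&\text{otherwise,}\end{cases}$$

which is copositive for every triangle-free $F$ [16]. We call the inequalities

$$\langle H_F\circ uu^T,X\rangle\ge0\qquad(F \text{ triangle-free},\ u\ge0)\tag{1}$$

*triangle-free cuts*. They are valid for all completely positive $X$. We ask for which zero patterns they are sufficient, and whether some other finite list of matrices $M$ could handle more patterns.

Two classical theorems treat special cases. The graphs on which no cut is needed are those without an odd cycle of length at least five [19]. On a triangle-free graph, a nonnegative matrix is completely positive if and only if its comparison matrix is positive semidefinite [13]. Criteria for further particular graphs appear in [1, 3, 25], and $5\times5$ matrices with a zero entry are separated in [12]. The work closest in method is that of Shu [22] on partial positive semidefinite matrices. He gives a class of patterns, the thickened graphs, on which all extreme rays have rank one locally. We prove a copositive counterpart with a necessary and sufficient condition.

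A *tripod* is the union of a triangle $abc$ and a tree that contains $a,b,c$ at pairwise distance at least three. A *gem* is a path on four vertices together with a fifth vertex adjacent to all four. Throughout, "contains" refers to subgraphs that need not be induced. Our results are the following.

- Triangle-free cuts are sufficient on $G$ if and only if $G$ contains neither $K_5$ nor a tripod. On all other graphs, every finite list of matrices $M$ fails (Theorem 3.2).
- On graphs without $K_5$ and tripods, exact membership takes polynomial time, and finding a violated cut takes expected polynomial time (Theorem 3.3).
- The completely positive matrices supported on $G$ can be described by linear matrix inequalities without auxiliary variables, as in the two classical theorems, if and only if $G$ contains neither a gem nor a tripod (Theorem 3.4).
- There are graphs with stability number three on which all triangle-free cuts together leave a polynomially large gap (Theorem 4.2).

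Section 2 contains the preparatory lemmas, Sect. 3 the characterizations and the algorithm, and Sect. 4 the application to the stable set problem.

We use the following notation. The unit vectors are $e_i$, the all-ones vector and matrix are $e$ and $E$, and $E_{ij}=e_ie_j^T+e_je_i^T$ for $i\ne j$. The principal submatrix of $A$ on $Q$ is $A[Q]$, and $\operatorname{Adj}(G)$ is the adjacency matrix of $G$. Let $\mathcal S_G$ be the space of symmetric matrices indexed by the vertices of $G$ whose off-diagonal entries vanish outside the edges of $G$, and let $\pi_G$ be the orthogonal projection onto it. The nonnegative, doubly nonnegative and completely positive matrices in $\mathcal S_G$ form the cones $\mathcal N_G$, $\mathcal D_G$ and $\mathcal{CP}_G$.

The closed cone $\mathcal{CP}_G$ is generated by the matrices $xx^T$ with $x\ge0$ supported on a clique. Its dual in $\mathcal S_G$ is therefore

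$$\mathcal P_G=\{A\in\mathcal S_G: A[Q]\text{ is copositive for every clique }Q\text{ of }G\}.$$

This cone is closed and pointed, so it is generated by its *extreme* matrices, those spanning extreme rays.

We need three known facts.

**(F1)** A copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix with zero diagonal. Dually, doubly nonnegative matrices of order at most four are completely positive [10].

**(F2)** If $A$ is copositive and $x^TAx=0$ for some $x>0$, then $A\succeq0$ and $Ax=0$ [10].

**(F3)** Up to permutation and positive diagonal scaling, every extreme copositive $5\times5$ matrix is a matrix $xx^T$, a matrix $E_{ij}$, the Horn matrix $H=H_{C_5}$, or a Hildebrand matrix $H(\theta)$. The last has unit diagonal and, with indices modulo 5,

$$H(\theta)_{k,k+1}=-\cos\theta_k,\qquad H(\theta)_{k,k+2}=\cos(\theta_k+\theta_{k+1}),$$

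where $\theta>0$ and $e^T\theta<\pi$. All matrices $H(\theta)$ are extreme [15].

## 2 Preliminary observations

Call $A\in\mathcal P_G$ *flat* if $A_{ij}^2=A_{ii}A_{jj}$ for every edge $ij$. The edges on which a flat $A$ is negative form a triangle-free graph $F$, because the $3\times3$ matrix $2I-E$ is not copositive. With $u_i=\sqrt{A_{ii}}$ we then have

$$A=\pi_G(B_F\circ uu^T),\qquad\text{where } B_F=E-2\operatorname{Adj}(F)\ge H_F\ \text{ entrywise}.\tag{2}$$

Conversely, (2) defines a flat matrix for all triangle-free $F\subseteq G$ and $u\ge0$. So the question is when $\mathcal P_G$ is generated by flat matrices and the $E_{ij}$.

The first lemma is the standard argument for completing copositive matrices, cf. [16, 17].

**Lemma 2.1** *Let $ab$ be an edge of $G$, and let $A\in\mathcal P_{G-ab}$ satisfy $A_{aa}=A_{bb}$. Then $A+A_{aa}E_{ab}\in\mathcal P_G$.*

*Proof* The quadratic form of the new matrix is affine along the direction $e_a-e_b$. Hence a nonnegative vector supported on a clique of $G$ can be moved in this direction or its opposite, without increasing the form, until coordinate $a$ or $b$ vanishes. It is then supported on a clique of $G-ab$, where the form is nonnegative. □

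Next we show that the Hildebrand matrices become redundant once a single entry is ignored.

**Lemma 2.2** *Let $i\neq j$. Outside the positions $(i,j)$ and $(j,i)$, every copositive $5\times5$ matrix agrees with a sum of a positive semidefinite matrix, a nonnegative matrix, and permuted and scaled Horn matrices.*

*Proof* By (F3) and cyclic symmetry, it suffices to treat $H(\theta)$ with $\{i,j\}=\{2,5\}$ or $\{1,5\}$. Put $\psi_1=-e^T\theta/2$ and $\psi_{k+1}=\psi_k+\theta_k$, so that $\psi_6=-\psi_1<\pi/2$. Define $u,v,w\in\mathbb R^5$ by

$$u_k=\cos\psi_k>0,\qquad v_k=(-1)^k\sin\psi_k,\qquad w_k=(-1)^ku_k.$$

For $k=6$ the first two formulas return $u_1$ and $v_1$. Reading the index 6 as 1, we find that for $1\le k\le l\le6$ with $l-k\le2$,

$$(H\circ uu^T+vv^T)_{kl}=(-1)^{l-k}\cos(\psi_l-\psi_k)=H(\theta)_{kl}.$$

This covers all positions except $\{2,5\}$.

Similarly, $ww^T+vv^T$ agrees with $H(\theta)$ for $1\le k\le l\le 5$ with $l-k\le2$. Its $(1,4)$ entry is $-\cos(\theta_1+\theta_2+\theta_3)$, which is less than $\cos(\theta_4+\theta_5)=H(\theta)_{14}$ since $e^T\theta<\pi$. The same comparison holds at $(2,5)$. This settles the pair $\{1,5\}$. □

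A tripod, in contrast, carries a continuum of extreme matrices that are not flat.

**Lemma 2.3** *Let $G$ be a tripod with triangle $abc$. For $z>0$ put $x=ze_a+e_b+e_c$ and*

$$X_z=xx^T+\sum_{ij\text{ edge of the tree}}(e_i+e_j)(e_i+e_j)^T .$$

*The face $\{A\in\mathcal P_G:\langle A,X_z\rangle=0\}$ is $\{0\}$ if $z>2$. If $0<z<2$, it is the ray spanned by a matrix $A^z$ with unit diagonal and $A^z_{ab}=-z/2$.*

*Proof* Let $A$ be in the face. By (F2), $A_{ii}=A_{jj}=-A_{ij}$ on every edge of the tree, so all diagonal entries have a common value $\delta$. Again by (F2), $A[abc]$ is positive semidefinite and annihilates $(z,1,1)^T$. Solving these three equations gives

$$A_{ab}=A_{ac}=-\delta z/2,\qquad A_{bc}=\delta(z^2/2-1).$$

If $z>2$, then $|A_{ab}|\le\delta$ forces $A=0$. If $z<2$ and $\delta=1$, the block on $abc$ is the Gram matrix of $(1,0)$ and $(-z/2,\pm\sqrt{1-z^2/4})$. As $abc$ is the only triangle of $G$, the resulting matrix lies in $\mathcal P_G$. □

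We turn to graphs without tripods. Let $T$ be a triangle. A set $C$ of vertices outside $T$ *serves* a subset of $T$ if $C$ induces a connected graph and the subset can be matched into $C$. Taking spanning trees and the matching edges, we get a tripod in each of two situations:

**(T1)** some set serves $T$;

**(T2)** two disjoint sets serve two different pairs of vertices of $T$.

Conversely, a minimal tree in a tripod either has $a,b,c$ as leaves or is a path with one of them inside. So a tripod on $T$ yields (T1) or (T2) with components of $G-T$ as the serving sets. In particular, tripods can be detected in polynomial time.

Call two vertices *twins* if they have degree three and the same closed neighborhood.

**Lemma 2.4** *Let $G$ be a 2-connected graph with at least six vertices that contains no tripod, and suppose that no vertex of degree two lies in a triangle. Then every triangle $T$ lies in the closed neighborhood of a pair of twins.*

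*Proof* Call a component of $G-T$ *large* if it has at least two vertices. By 2-connectivity, no single vertex covers all edges between $T$ and a large component. By König's theorem, every large component therefore serves some pair in $T$. A one-vertex component cannot have degree two, so it is adjacent to all of $T$. We write $T=\{a,b,c\}$ and choose the labels as convenient.

*Case 1: there is a one-vertex component $p$.* If there is no large component, there are two further one-vertex components $p',p''$. Then $\{c,p',p''\}$ serves the triangle $abp$, which is (T1).

So there is a large component $C$, serving $\{a,b\}$, say. It is not adjacent to $c$, since otherwise $C\cup\{c\}$ serves $abp$. The same argument shows that each large component has just two neighbors in $T$, and by (T2) these are always $a$ and $b$. If $p'$ were a second one-vertex component, then $C$ and $\{c,p'\}$ would serve the pairs $\{a,b\}$ and $\{a,p\}$ of the triangle $abp$, which is (T2). Hence $c$ and $p$ are twins.

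*Case 2: all components are large.* If each had only two neighbors in $T$, these would be the same two by (T2), and the third vertex of $T$ would have degree two. So some component $C$ is adjacent to all of $T$. It serves one pair, and an edge from the third vertex into $C$ shows that it serves another. By (T2), $C$ is the only component.

By (T1) and König's theorem, the edges between $T$ and $C$ are covered by two vertices, and these are not both in $T$. If there is a cover $\{a,x\}$ with $x\in C$, then $b$ and $c$ are twins.

Otherwise the cover is $\{x,y\}\subseteq C$. Each of $x,y$ has at least two neighbors in $T$, since a vertex with one neighbor could be replaced by it in the cover. We may thus assume that $x$ is adjacent to $a,b$ and $y$ to $b,c$. As $|C|\ge3$, the graph $C-\{x,y\}$ has a component $D$. It has no neighbor in $T$, so it is adjacent to both $x$ and $y$. Then $D\cup\{y,c\}$ serves the triangle $xab$, through the edges $ac$, $by$ and an edge from $x$ to $D$. This is (T1), a contradiction. □

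## 3 Cutting planes

### 3.1 When triangle-free cuts suffice

The main work is in the following proposition.

**Proposition 3.1** *If $G$ contains neither $K_5$ nor a tripod, then every extreme matrix of $\mathcal P_G$ is flat or a multiple of some $E_{ij}$.*

*Proof* Take a counterexample $(G,A)$ for which the number of vertices plus edges is smallest. Let $V$ be the vertex set of $G$.

If $A_{ii}=0$, then row $i$ is nonnegative and can be split off as a nonnegative combination of the $E_{ij}$. By extremality the row is zero, and deleting $i$ gives a smaller counterexample. So after scaling, $A$ has unit diagonal. Extremality implies

$$A-\varepsilon E_{ij}\notin\mathcal P_G\quad\text{for all edges } ij \text{ and all }\varepsilon>0.\tag{3}$$

Copositivity gives $A_{ij}\ge-1$, and (3) with Lemma 2.1 gives $A_{ij}\le1$.

Call an edge *soft* if $|A_{ij}|<1$. There is a soft edge, and by (3) it lies in a triangle. By minimality, the restriction of $A$ to a proper subgraph $G'$ containing a soft edge is not extreme in $\mathcal P_{G'}$. It therefore *splits*: it equals $A'+A''$, where $A',A''\in\mathcal P_{G'}$ are not multiples of it.

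*Step 1: $G$ is 2-connected.* Otherwise $G$ is the union of two proper induced subgraphs on sets $V_1,V_2$ with at most one common vertex, and with a soft edge in $V_1$. Split $A[V_1]=A'+A''$. If there is a common vertex $v$, extend the summands by $A'_{vv}A[V_2]$ and $A''_{vv}A[V_2]$. If there is none, extend both by $\frac12A[V_2]$. Every clique lies in $V_1$ or $V_2$, so this contradicts the extremality of $A$.

*Step 2: $G$ has at least six vertices.* Otherwise add isolated vertices with diagonal entry 1 until there are five, and put 1 in all positions that are not edges. By Lemma 2.1, the result is copositive. Since $G\neq K_5$, we can apply Lemma 2.2 to a pair that is not an edge of $G$. Restricting to $G$ writes $A$ as a sum of flat matrices and multiples of the $E_{ij}$, a contradiction.

*Step 3: no triangle carries two entries $-1$.* Suppose $A_{pa}=A_{pb}=-1$ in a triangle $pab$. The vector $2e_p+e_a+e_b$ shows that $A_{ab}=1$. Hence the restriction of $A$ to $G-ab$ splits as $A'+A''$. The quadratic forms of both summands vanish at $e_p+e_a$ and $e_p+e_b$, so (F2) gives $A'_{aa}=A'_{bb}$ and $A''_{aa}=A''_{bb}$. Lemma 2.1 now extends the splitting to $A$, a contradiction.

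*Step 4: if the edges $pa$ and $pb$ of a triangle $pab$ lie in no other triangle, then $A[pab]$ is positive semidefinite and singular.* By (F1) and (3), $A[pab]=P+\nu E_{ab}$, where $\nu\ge0$ and $P$ is the Gram matrix of unit vectors $v_p,v_a,v_b\in\mathbb R^3$. By Step 3 we may assume $v_a\ne-v_p$. If $\nu>0$, move $v_a$ slightly away from $v_p$ on the sphere. This lowers $P_{pa}$, leaves $P_{pb}$ unchanged and keeps $P_{ab}\le A_{ab}$, contrary to (3). So $A[pab]=P$, and (3) also rules out that $P$ is positive definite.

*Step 5: no vertex of degree two lies in a triangle.* Let $p$ be such a vertex, in the triangle $pab$. By Step 4, $A[pab]$ is the Gram matrix of linearly dependent unit vectors.

Suppose first that $ab$ is soft. Then $v_p$ is in the span of $v_a,v_b$. Hence $A[pab]=L^TA[ab]L$ for a $2\times3$ matrix $L$ whose columns $a,b$ form the identity. Split $A[V\setminus\{p\}]=A'+A''$, and extend $A'$ to $B\in\mathcal S_G$ by $B[pab]=L^TA'[ab]L$. Since $A[ab]$ is positive definite, $A\pm\varepsilon B\in\mathcal P_G$ for small $\varepsilon>0$. This contradicts extremality.

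Suppose now that $A_{ab}=\sigma=\pm1$. Then $(A_{pa},A_{pb})=(s,\sigma s)$ for some $s$. Every choice of $s\in[-1,1]$ gives a matrix in $\mathcal P_G$, so extremality forces $s=\pm1$. Then $A[pab]$ either has two off-diagonal pairs equal to $-1$, contrary to Step 3, or is the all-ones matrix, contrary to (3).

*Step 6: the contradiction.* By Lemma 2.4, a soft edge lies in a set $Q_1=\{a,b,c,d\}$, where $b,c$ are twins whose other neighbors are $a,d$. Let $Q_1,\dots,Q_m$ be the closed neighborhoods of all pairs of twins whose other neighbors are $a,d$. Any two of these sets meet in $\{a,d\}$.

We claim that a clique lying in no $Q_l$ contains none of these twins and at most one of $a,d$. The first assertion is clear. For the second, suppose $a$ and $d$ are adjacent. Each of them has degree at least four, since otherwise the other would be a cut vertex. So by Lemma 2.4, the third vertex of any triangle on $ad$ is one of our twins. This proves the claim.

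For each $l$ there is a positive semidefinite matrix $P_l$ on $Q_l$ that agrees with $A$ on the diagonal and on the five edges other than $ad$. If $ad$ is not an edge, apply Step 4 to the two triangles in $Q_l$ and glue their Gram vectors along the twins. If $ad$ is an edge, use (F1) and (3), which also give $(P_l)_{ad}\le A_{ad}$.

Put $\lambda_l=(1+(P_l)_{ad})/2$. Decompose the Gram vectors $v_i$ of $P_l$ along the orthogonal vectors $v_a+v_d$, $v_a-v_d$ and their orthogonal complement. This gives

$$P_l=\lambda_l\,y^l(y^l)^T+(1-\lambda_l)\,z^l(z^l)^T+R_l,\qquad y^l_a=y^l_d=z^l_a=1,\quad z^l_d=-1,$$

where $R_l\succeq0$ is supported on the two twins. (A vector with coefficient zero is chosen arbitrarily, subject to the stated values.)

For $\xi\in(0,1)$, let $A(\xi)\in\mathcal S_G$ be obtained from $A$ by two changes:

- On the diagonal and the five edges of $Q_l$, use the entries of $y^l(y^l)^T$ if $\xi<\lambda_l$, and those of $z^l(z^l)^T$ otherwise.
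- If $ad$ is an edge, give it the entry $1$ if $\xi<(1+A_{ad})/2$, and $-1$ otherwise.

In the second case $\lambda_l\le(1+A_{ad})/2$ for all $l$. So on every clique inside $Q_l$, the matrix $A(\xi)$ is entrywise at least a positive semidefinite matrix. On all other cliques it agrees with $A$, by the claim. Thus $A(\xi)\in\mathcal P_G$, and

$$A=\int_0^1A(\xi)\,d\xi+\sum_lR_l .$$

The integrand takes finitely many values, and $A(\xi)_{aa}=1$. By extremality, $A=A(\xi)$ for some $\xi$. Since $A$ has unit diagonal, every edge in $Q_1$ then has entry $\pm1$. But $Q_1$ contains a soft edge. □

**Theorem 3.2** *For a graph $G$ on $n$ vertices, the following are equivalent:*

- (a) *$G$ contains neither $K_5$ nor a tripod,*
- (b) *every extreme matrix of $\mathcal P_G$ is flat or a multiple of some $E_{ij}$,*
- (c) *a matrix $X\in\mathcal N_G$ is completely positive if and only if $H_F\circ X$ is copositive for every triangle-free spanning subgraph $F$ of $G$,*
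- (d) *there are finitely many copositive $n\times n$ matrices $M_1,\dots,M_m$ such that $X\in\mathcal D_G$ is completely positive whenever all $M_l\circ X$ are copositive.*

*Proof* (a) ⇒ (b) is Proposition 3.1, and (c) ⇒ (d) is immediate.

(b) ⇒ (c): We have $u^T(H_F\circ X)u=\langle H_F\circ uu^T,X\rangle$, so the condition is necessary. If $X\in\mathcal N_G$ is not completely positive, then $\langle A,X\rangle<0$ for some extreme $A\in\mathcal P_G$. By (b), $A$ is flat, and (2) gives $\langle H_F\circ uu^T,X\rangle\le\langle A,X\rangle<0$.

(d) ⇒ (a): Property (d) passes to subgraphs, with principal submatrices of the $M_l$. So assume that it holds for a graph $G$ that is $K_5$ or a tripod. Let $\Omega$ consist of

- the matrices $E_{ij}$, for edges $ij$,
- the matrices $\pi_G(xx^T)$, for unit vectors $x$,
- the matrices $\pi_G(M_l\circ uu^T)$, for unit vectors $u\ge0$ that vanish wherever the diagonal of $M_l$ does.

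This is a compact subset of the pointed cone $\mathcal P_G$, and $0\notin\Omega$. So the convex cone generated by $\Omega$ is closed.

Suppose $X\in\mathcal S_G$ has nonnegative inner product with all of $\Omega$. Then $X\in\mathcal D_G$. Also, each $M_l\circ X$ is copositive, because a row of $M_l$ with zero diagonal entry is nonnegative. By (d), $X\in\mathcal{CP}_G$. By duality, $\Omega$ generates $\mathcal P_G$, and so it meets every extreme ray.

It follows that at most $m$ extreme matrices have unit diagonal and are not flat. But there are infinitely many: the matrices $H(\theta)$ for $K_5$, and the matrices $A^z$ of Lemma 2.3 for a tripod. □

Condition (a) holds for triangle-free graphs. It holds for the graphs of [19], since $K_5$ and every tripod contain an odd cycle of length at least five. It also holds for all proper subgraphs of $K_5$, and for every graph obtained from a triangle-free graph by attaching any number of new triangles and copies of $K_4$ along its edges.

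### 3.2 Finding a cut

Condition (c) may involve exponentially many subgraphs. Nevertheless it leads to an exact algorithm, because it forces the largest violation to be an eigenvalue of an integer matrix.

**Theorem 3.3** *Let $X$ be a rational symmetric nonnegative matrix whose graph contains neither $K_5$ nor a tripod.*

- (a) *Complete positivity of $X$ can be decided deterministically in time polynomial in the bit size of $X$.*
- (b) *If $X$ is not completely positive, a randomized algorithm finds a triangle-free graph $F$ and a rational $u\ge0$ violating (1) in expected polynomial time.*

*Proof* (a) Let $G$ be the graph of $X$. We may assume that $X$ is integral and has order $n\ge2$. Let $\Phi$ be the compact set of flat matrices in $\mathcal P_G$ with trace one, and put

$$\mu(Y)=\min_{A\in\Phi}\langle A,Y\rangle .$$

By Theorem 3.2, $X$ is completely positive if and only if $\mu(X)\ge0$.

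Write a minimizer for $X$ in the form (2). Then $u$ minimizes $u^T(B_F\circ X)u$ over nonnegative unit vectors. So $\mu(X)$ is an eigenvalue of the principal submatrix of $B_F\circ X$ on the support of $u$. The eigenvalues of this submatrix have modulus at most $R=1+e^TXe$, and the product of the nonzero ones is a nonzero integer. Hence

$$\mu(X)=0\quad\text{or}\quad|\mu(X)|\ge\delta:=R^{-n}.\tag{4}$$

Let $\mathcal C=\{A\in\mathcal P_G:\operatorname{trace}A=1,\ |A_{ij}|\le1\text{ for all }i,j\}$. By Theorem 3.2, $\Phi\subseteq\mathcal C\subseteq\operatorname{conv}\Phi+\mathcal N_G$. So for $Y\in\mathcal N_G$, the value $\mu(Y)$ is the minimum of a linear function over $\mathcal C$.

Within the hyperplane of trace one, the bounded convex set $\mathcal C$ contains the ball of radius $1/n$ about $I/n$. Membership in $\mathcal C$ requires $O(n^4)$ copositivity tests of order at most four. For a convex body with a membership oracle and known inner and outer balls, the ellipsoid method approximates the minimum of a linear function within $\eta$ in time polynomial in the input size and $\log(1/\eta)$ [14, Sect. 4.3]. By (4), taking $\eta=\delta/3$ decides whether $\mu(X)\ge0$.

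(b) We recover a near-minimizer from finite differences at a random point, an idea used in [21]. Put $\gamma=(\delta/(15nR))^2$. Let $N$ be the least power of two with $N\ge4n^2/\gamma$, and let $h=\gamma/N$. Set $Y=X+hW$, where the free entries of $W\in\mathcal S_G$ are independent and uniform on $\{1,\dots,N\}$.

Let $A\in\Phi$ attain $\mu(Y)$. For each coordinate direction $D$ of $\mathcal S_G$, that is, $D=e_ie_i^T$ or $D=E_{ij}$,

$$d^+:=\frac{\mu(Y+hD)-\mu(Y)}h\le\langle A,D\rangle\le\frac{\mu(Y)-\mu(Y-hD)}h=:d^- .$$

All such quotients lie in $[-1,1]$. The sum of $d^--d^+$ over the $N$ values of the corresponding entry of $W$ telescopes, so $\mathbb E(d^--d^+)\le2/N$. By Markov's inequality, with probability at least $1/2$ we have $d^--d^+\le\gamma$ in all of the at most $n^2$ directions.

In that event, computing each $d^+$ within $\gamma$ as in (a) gives a matrix $\hat A$ whose entries are within $2\gamma$ of those of $A$. Let $F$ consist of the edges with $\hat A_{ij}<-2\gamma$. It is triangle-free, since $A$ is negative on its edges. From $\hat A_{ii}$ compute a rational $u_i\in[0,1]$ within $2\sqrt\gamma$ of $\sqrt{A_{ii}}$.

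The entries of $\pi_G(B_F\circ uu^T)$ and $A$ then differ by at most $4\sqrt\gamma+8\gamma\le12\sqrt\gamma$. Moreover $|\langle A',Y-X\rangle|\le n\gamma$ for all $A'\in\Phi$, so $\langle A,X\rangle\le\mu(X)+2n\gamma$. Therefore

$$\langle H_F\circ uu^T,X\rangle\le\langle B_F\circ uu^T,X\rangle\le-\delta+2n\gamma+12R\sqrt\gamma<0 .$$

The output can be checked exactly, so we repeat until it is correct. □

### 3.3 Descriptions by linear matrix inequalities

The criteria of [13] and [19] ask only for nonnegativity and semidefiniteness. We now find all graphs that admit such a criterion. An *even signing* of $G$ is a matrix $S\in\mathcal S_G$ with unit diagonal and entries $\pm1$ on the edges, whose product around every triangle is $+1$. These are the locally rank one forms of [22] with unit diagonal.

**Theorem 3.4** *For a graph $G$, the following are equivalent:*

- (a) *$G$ contains neither a gem nor a tripod,*
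- (b) *a matrix $X\in\mathcal N_G$ is completely positive if and only if $S\circ X\succeq0$ for every even signing $S$ of $G$,*
- (c) *$\mathcal{CP}_G$ is a spectrahedron, that is, the solution set in $\mathcal S_G$ of a linear matrix inequality,*
- (d) *$\mathcal{CP}_G=\{X\in\mathcal S_G:g_1(X)\ge0,\dots,g_m(X)\ge0\}$ for some polynomials $g_k$.*

*Proof* The implications (b) ⇒ (c) ⇒ (d) are clear.

(a) ⇒ (b): On a clique, an even signing has the form $ss^T$. So $S\circ xx^T\succeq0$ whenever $x$ is supported on a clique, and the condition is necessary.

Now let $X\in\mathcal N_G$ not be completely positive. As $K_5$ contains a gem, Theorem 3.2 gives a flat extreme matrix $A=\pi_G(B_F\circ uu^T)$ with $\langle A,X\rangle<0$. Let $U$ be the support of $u$. The matrix $A-\pi_G(H_F\circ uu^T)$ is nonnegative with zero diagonal, so it vanishes by extremality. Hence the ends of every edge of $G$ inside $U$ are adjacent in $F$ or have a common neighbor in $F$.

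Suppose a triangle $hbc$ in $U$ has $bc$ as its only edge in $F$. Let $p$ be a common $F$-neighbor of $h,b$, and $q$ one of $h,c$. Then $p\ne c$ and $q\ne b$, because $hc,hb\notin F$. Also $p\ne q$, because $F$ is triangle-free. So $h$ and the path $p,b,c,q$ form a gem, contrary to (a). Therefore $B_F$ defines an even signing $S$ of $G[U]$.

We extend $S$ to $G$ one vertex $h$ at a time. The neighbors of $h$ treated so far induce a graph with no path on four vertices, so all its cycles are triangles. The product of $S$ around each of its cycles is thus $+1$. Hence there are signs $s_i$ with $S_{ij}=s_is_j$ on its edges, and we put $S_{hi}=s_i$. The resulting even signing satisfies $u^T(S\circ X)u=\langle A,X\rangle<0$.

(d) ⇒ (a): We use the familiar principle that the algebraic boundary of such a set cannot cross its interior; see [20] for its use on graph elliptopes. Suppose there are a polynomial map $X:\mathbb R^2\to\mathcal S_G$ and nonempty open intervals $J_1,J_2$ such that

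1. for $z\in J_1$, the matrix $X(z,t)$ is completely positive if and only if $t\ge0$;
2. for each $z\in J_2$, it is completely positive for all $t$ near $0$.

Then (d) fails. To see this, write each nonzero polynomial $g_k(X(z,t))$ as $t^{m_k}h_k(z,t)$ with $h_k(z,0)\not\equiv0$, and consider only values $z$ at which no $h_k(z,0)$ vanishes. Such a $z\in J_2$ shows that all $m_k$ are even. For such a $z\in J_1$, the inequalities hold for small $t>0$ and hence also for small $t<0$, a contradiction.

It remains to construct the map for a tripod and for a gem, since it can then be padded with zeros.

For a tripod, take $X(z,t)=X_z+tI$ with $X_z$ from Lemma 2.3. For $0<z<2$, the matrix $A^z$ gives property 1. For $z>2$, no nonzero element of the dual cone is orthogonal to $X_z$. So $X_z$ is an interior point of the completely positive cone of the tripod, which gives property 2.

For the gem with path $1,2,3,4$ and apex $5$, write $[x]=xx^T$ and take

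$$X(z,t)=[e_1+e_2+e_5]+[e_3+e_4+e_5]+[ze_5-e_2]+[ze_5-e_3]+[e_2+e_3]+t[e_5].$$

Let $0<z<1$. The first and third terms add up to a doubly nonnegative block of order three, as do the second and fourth. So $X(z,t)$ is completely positive for $t\ge0$. With $u=(1+z,z,z,1+z,1)^T$, the matrix $H\circ uu^T$ is orthogonal to each of the first five terms. Thus $\langle H\circ uu^T,X(z,t)\rangle=t$, which gives property 1.

For $z<0$ and $t$ near $0$, the last four terms add up to a nonnegative positive definite block on $\{2,3,5\}$. This gives property 2. □

For example, let $G$ be a 5-cycle with one chord, the case studied in [3]. Up to diagonal sign changes it has two even signings. So $X\in\mathcal D_G$ is completely positive if and only if it remains positive semidefinite when the sign of one edge outside the triangle is reversed.

## 4 Application to the stable set problem

By [18], the stability number $\alpha(G)$ is the maximum of $\langle E,X\rangle$ over the matrices $X\in\mathcal{CP}_{\bar G}$ of trace one, where $\bar G$ is the complement of $G$. Define

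$$\vartheta^{\triangle}(G)=\max\{\langle E,X\rangle: X\in\mathcal D_{\bar G},\ \operatorname{trace}X=1,\ X\text{ satisfies all cuts (1)}\}.$$

Here $F$ ranges over all triangle-free graphs on the vertex set of $G$. No procedure that adds triangle-free cuts to the doubly nonnegative relaxation can produce a bound below $\vartheta^\triangle(G)$, however many rounds it uses.

By Theorem 3.2, $\vartheta^\triangle(G)=\alpha(G)$ whenever $\bar G$ contains neither $K_5$ nor a tripod. This includes all graphs with $\alpha(G)\le2$, for which exactness also follows from [2]. We show that for $\alpha(G)=3$ the gap is unbounded.

### 4.1 Graphs with stability number three

The following estimate is in the spirit of Turán-type theorems for pseudorandom graphs [24]. Here it has to hold for arbitrary weights $u$, and only pairs at distance two in $F$ may be counted positively.

**Proposition 4.1** *Let $\Gamma$ be a $d$-regular graph, let $d,d'\ge1$, and let $\lambda>0$. Suppose that every neighborhood induces a $d'$-regular graph whose adjacency matrix has norm at most $\lambda d'$ on $e^\perp$. Then*

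$$X=7\sqrt\lambda\,I+\tfrac1d\operatorname{Adj}(\Gamma)$$

*is doubly nonnegative and satisfies all cuts (1).*

*Proof* Let $(i,j,k)$ be a uniformly random ordered triangle of $\Gamma$. Then $i$ is a uniform vertex and $(i,j)$ is a uniform ordered edge. For functions $a,b$ on the neighborhood of $i$, the hypothesis gives

$$\big|\mathbb E(a_jb_k\mid i)-\mathbb E(a_j\mid i)\,\mathbb E(b_k\mid i)\big|\le\lambda\sqrt{\mathbb E(a_j^2\mid i)\,\mathbb E(b_k^2\mid i)},\tag{5}$$

and likewise when we condition on $j$.

Fix a triangle-free $F$ and $u\ge0$ with $\mathbb Eu_i^2=1$. Let $f_{ij}$ and $p_{ij}$ be the indicators of $(H_F)_{ij}=-1$ and $(H_F)_{ij}=1$. Put $\eta=\sqrt\lambda$ and

$$y_i=\mathbb E(f_{ij}u_j\mid i),\qquad z_i=\mathbb E(p_{ij}u_j\mid i),\qquad r_i=\sqrt{1+u_i^2+\mathbb E(u_j^2\mid i)},\qquad w_i=y_i+\eta r_i .$$

Since $\mathbb Er_i^2=3$, we have $\rho:=\mathbb E(u_ir_i)\le\sqrt3$. We estimate

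$$\tau=\mathbb E\Big(\frac{u_i}{w_i}\,f_{ij}u_j\,f_{jk}u_k\Big)$$

from both sides.

As $F$ is triangle-free, $f_{ij}f_{jk}\le f_{ij}p_{ik}$. Conditioning on $i$ and using (5), we get

$$\tau\le\mathbb E\Big(\frac{u_i}{w_i}\,(y_iz_i+\lambda r_i^2)\Big)\le\mathbb E(u_iz_i)+\eta\rho .\tag{6}$$

Next condition on $j$, and apply (5) to $a_i=f_{ij}u_i/w_i\le1/\eta$ and $b_k=f_{jk}u_k$. This gives

$$\tau\ge\mathbb E\Big(f_{ij}u_iu_j\,\frac{y_j}{w_i}\Big)-\eta\rho .\tag{7}$$

With $s_i=y_i/w_i\in[0,1]$, we have

$$\frac12\Big(\frac{y_j}{w_i}+\frac{y_i}{w_j}\Big)\ge\sqrt{s_is_j}\ge s_is_j\ge1-(1-s_i)-(1-s_j).$$

Moreover,

$$\mathbb E\big(f_{ij}u_iu_j(1-s_i)\big)=\mathbb E\big(u_iy_i(1-s_i)\big)=\eta\,\mathbb E(u_is_ir_i)\le\eta\rho .$$

Symmetrizing (7) in $i$ and $j$ therefore yields $\tau\ge\mathbb E(u_iy_i)-3\eta\rho$. Together with (6), and with $n$ the number of vertices,

$$\tfrac1n\langle H_F\circ uu^T,X\rangle=7\eta+\mathbb E(u_iz_i)-\mathbb E(u_iy_i)\ge(7-4\sqrt3)\,\eta>0 .$$

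Finally, $X$ is nonnegative. If $x$ has entries of both signs, let $F$ be the complete bipartite graph between $\{i:x_i\ge0\}$ and its complement, and let $u_i=|x_i|$. Then $H_F\circ uu^T=xx^T$, so $x^TXx\ge0$. Hence $X\succeq0$. □

**Theorem 4.2** *For infinitely many $n$ there is a graph $G$ on $n$ vertices with*

$$\alpha(G)=3\qquad\text{and}\qquad\vartheta^\triangle(G)\ge n^{1/12}/13 .$$

*Proof* We use the graphs of Bishnoi, Ihringer and Pepe [4]. Let $q$ be an odd prime power and $\zeta$ a nonsquare in $\mathbb F_q$. The vertices of $\Gamma$ are the one-dimensional subspaces of $\mathbb F_q^4$ spanned by a vector for which $\zeta x_1^2+x_2^2+x_3^2+x_4^2$ is a nonzero square. Two vertices are adjacent if they are orthogonal with respect to this form.

By [4, Sect. 2], $\Gamma$ is vertex-transitive, contains no $K_4$, and has $n=\Theta(q^3)$ vertices. Every neighborhood induces a regular graph of degree $d'\ge(q-1)/2$ whose eigenvalues on $e^\perp$ have modulus at most $\sqrt q$. Counting all subspaces gives $n\le2q^3$.

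Thus $G=\bar\Gamma$ has $\alpha(G)=3$, and Proposition 4.1 applies with $\lambda=3/\sqrt q$. Dividing $X$ by its trace, we obtain

$$\vartheta^\triangle(G)\ge1+\frac1{7\sqrt\lambda}\ge\frac{q^{1/4}}{7\sqrt3}\ge\frac{(n/2)^{1/12}}{7\sqrt3}\ge\frac{n^{1/12}}{13}.\qquad\square$$

### 4.2 Comparison with cuts based on the clique number

Bomze, Frommlet and Locatelli [5] use the copositive matrices $(1-1/\omega(F))E-\operatorname{Adj}(F)$ for subgraphs $F$ of $\bar G$ with known clique number $\omega(F)$. For $\omega(F)=2$ these are the matrices $\frac12B_F$. The proof of Theorem 3.2 shows that part (c) also holds with $B_F$ in place of $H_F$. So on graphs without $K_5$ and tripods, these cuts are exact once diagonal scalings are allowed.

In the experiments of [2], the bounds of [5], which also use $K_4$-free subgraphs, were somewhat better than those from triangle-free cuts. Theorem 4.2 shows that this advantage can be arbitrarily large. For its graphs, the single cut with $F=\bar G$ and $\omega(F)=3$ gives the exact value 3, while all triangle-free cuts together leave at least $n^{1/12}/13$. We do not claim that the exponent $1/12$ is optimal.
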